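# Streaming Löwner Ellipsoids via Coresets and Convex Geometry: The Price of No Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every convex body in $\mathbb R^d$ is approximated by an ellipsoid within a factor of $d$, and within $\sqrt d$ if it is symmetric. When its vertices arrive in a stream, the known small-memory algorithms lose an extra factor that grows with the aspect ratio $\kappa$. This loss was known to be necessary only for monotone algorithms. We show that it is necessary in general, and determine how large it is.

Let $\lambda=\min\{d,\log\kappa\}$, where $d^2\le\kappa\le 2^{\mathrm{poly}(d)}$. With polynomial memory, the optimal factor for symmetric bodies is $\Theta(\sqrt{d\lambda})$. For general bodies we improve the known $O(d\log\kappa)$ to $O(d\sqrt\lambda)$. This is optimal when $\lambda\ge d^{\Omega(1)}$, and within $O(\log d)$ of optimal otherwise. With no assumption on the input, every one-pass $\ell_\infty$-coreset algorithm that stores $\mathrm{poly}(d)$ points and bits has distortion $2^{\Omega(d/\log d)}$, whereas $\sqrt d$ is achievable offline. The algorithms use Löwner–Carathéodory layers similar to those of Tukan, Mualem and Maalouf, built from the inside out.

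## 1 Introduction and Background

An ellipsoid that approximates the convex hull of a point set estimates the extent of the set in every direction. It therefore yields approximations for width, volume and $\ell_\infty$-regression. John's theorem [2] gives the best factors when the whole input is available. We ask what is achievable when the input is read once and most of it must be forgotten.

**Streaming.** In fixed dimension, all directional extents can be maintained almost exactly [6, 7, 8], but the memory is exponential in $d$. For symmetric bodies in high dimension, Woodruff and Yasuda [3] and Makarychev, Manoj and Ovsiankin [4] obtained factors of the form $O(\sqrt{d\log\kappa})$. Here $\kappa$ is an aspect ratio, an online condition number, or a bound on integer coordinates. For general bodies, [5] obtained $O(d\log\kappa)$, with a nearly matching lower bound for *monotone* algorithms, whose successive outer ellipsoids are nested.

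To our knowledge, no lower bound for unrestricted algorithms exceeds John's offline factors. This leaves two questions.

1. Can one pass and polynomial memory achieve John's factors? If not, what are the right factors?
2. Can an $\ell_\infty$-coreset of size and distortion $\mathrm{poly}(d)$ be maintained with no assumption on $\kappa$?

### 1.1 Coresets in a Stream

Let $P\subset\mathbb R^d$ be the input. Put $K=\mathrm{conv}(P\cup-P)$ in the *symmetric case* and $K=\mathrm{conv}(P)$ in the *general case*. Let $B$ be the Euclidean unit ball. The stream is *$\kappa$-bounded* if $B\subseteq K\subseteq\kappa B$.

**Definition 1 (Rounding and estimation).** An *$\alpha$-rounding* consists of a point $z$ and an origin-centered ellipsoid $E$ such that
$$z+E\subseteq K\subseteq z+\alpha E,$$
with $z=0$ in the symmetric case. An *$\alpha$-estimator* receives a query $x$ after the stream and returns a number in $[h_P(x),\alpha h_P(x)]$, where $h_P(x)=\max_{p\in P}|\langle p,x\rangle|$.

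An *$\ell_\infty$-coreset* of distortion $\alpha$ is a subset $Q\subseteq P$ with $h_P\le\alpha h_Q$. Such a coreset gives an $\alpha$-estimator, and so does a symmetric $\alpha$-rounding.

**Definition 2 (Memory).** A one-pass algorithm has *memory $S$* if its state between arrivals consists of $S$ bits and a list of at most $S$ points already read. Its computation is unrestricted. It knows the parameters of the problem and its position in the stream, and has free access to a random string. On every fixed input it must succeed with probability at least $2/3$.

This model contains both the usual bit model and the model in which input points are stored at unit cost. Other numbers are charged by their bit length, since a single unrestricted real register could encode the whole stream.

### 1.2 Our contribution

Both questions have negative answers. We prove the following.

- **Algorithms (Theorem 1).** Storing $O(d\log\kappa)$ points suffices for factors $O(\sqrt{d\lambda})$ and $O(d\sqrt\lambda)$ in the symmetric and general cases.
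- **Lower bounds (Theorem 2).** For polynomial memory, the first factor is optimal. The second is optimal when $\lambda\ge d^{\Omega(1)}$ or the memory is $d\lambda^{O(1)}$.
- **No assumptions (Theorem 3).** For $n$ arbitrary points and memory $S$, the optimal coreset distortion is $d^{\Theta(\log n/\log S)}$ over a wide range of parameters. Thus the error accumulation of merge-and-reduce cannot be avoided.

## 2 Method

### 2.1 Preliminaries

**Notations.** Logarithms are in base $2$ unless indicated, and $[k]=\{1,\dots,k\}$. We write $A\preceq A'$ if $A'-A$ is positive semidefinite. For positive definite $G$, the conditions $p^TG^{-1}p\le t$ and $pp^T\preceq tG$ are equivalent.

In the symmetric case put $D=d$ and $\tilde p=p$. In the general case put $D=d+1$ and $\tilde p=(p,1)$. The *seeds* are $\tilde e_1,\dots,\tilde e_d$, together with $\tilde 0$ in the general case. They form a basis of $\mathbb R^D$ of determinant $\pm1$. For a $\kappa$-bounded stream they represent points of $K$.

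### 2.2 Novelty – Building the onion from the inside

To prune neural networks, Tukan, Mualem and Maalouf [1] combine the Löwner ellipsoid with Carathéodory's theorem. This gives $O(d^2)$ input points that dominate all the others, for every query. They remove this layer and repeat, so that each point is certified by layers lying outside it. We use a similar, weighted layer, which goes back to John [2] and Kiefer and Wolfowitz [11].

**Lemma 1 (Löwner–Carathéodory layer).** Let $V$ be a finite set spanning $\mathbb R^D$. There are $Q\subseteq V$ with $|Q|\le D^2$ and weights $\omega:Q\to(0,1]$ of total $D$ such that $G=\sum_{v\in Q}\omega_vvv^T$ satisfies:

1. $\det G$ is maximal among all nonnegative weightings of $V$ of total $D$;
2. $v^TG^{-1}v\le1$ for all $v\in V$, and consequently $h_V\le\sqrt D\,h_Q$.

We write $(Q,\omega,G)=\mathrm{Layer}(V)$. If $V$ does not span, the lemma is applied within its span.

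A stream does not reveal its outermost layer in advance. We create layers in the opposite order, starting a new one whenever a point lies far outside the current ellipsoid. Each discarded point is certified by a single layer. Since the weights of that layer are at most $1$ and sum to $D$, we get two bounds, one for each term of $\lambda=\min\{d,\log\kappa\}$.

The hard instances also grow from the inside. Each phase is much larger than the preceding one, except in a direction chosen after the preceding phase has ended. The earlier phase then matters only through its extent in that direction, which the algorithm has forgotten. Repeating this step gives Theorem 2, and nesting it gives Theorem 3.

### 2.3 Our Rounding Scheme

**Algorithm 1: Filter.**

1. Let $W$ be the list of seeds, and set $(Q,\omega,G):=\mathrm{Layer}(W)$.
2. For each arriving $p$ with $\tilde p^TG^{-1}\tilde p>6$, append $\tilde p$ to $W$ and set $(Q,\omega,G):=\mathrm{Layer}(Q\cup\{\tilde p\})$. Discard all other points.
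3. Return $W$.

**Algorithm 2: Round.**

1. Set $W:=\mathrm{Filter}(P)$ and $(Q,\omega,G):=\mathrm{Layer}(W)$.
2. Let $\nu$ be the average of the uniform distribution on $W$ and the distribution $\omega/D$.
3. In the symmetric case, return $E=\Sigma^{1/2}B$, where $\Sigma=\mathbb E_\nu[vv^T]$.
4. In the general case, let $z$ and $\Gamma$ be the mean and covariance of the first $d$ coordinates under $\nu$. Return $z$ and $E=(2D)^{-1/2}\Gamma^{1/2}B$.

**Overview of Algorithm 1.** Every new layer at least doubles $\det G$, so few points are appended. The decisions depend only on the current layer. The list $W$ can therefore be passed to another streaming algorithm instead of being stored.

**Overview of Algorithm 2.** The uniform half of $\nu$ controls the discarded points. The Löwner half keeps all stored points within $\sqrt{2D}$ standard deviations of the mean, which produces a large inscribed ellipsoid. As a result, $\sqrt\lambda$ is paid only in the outer inclusion.

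### 2.4 Analysis

All proofs are in Appendix A. We start with the guarantee of Algorithm 1.

**Lemma 2.** On a $\kappa$-bounded stream, $|W|\le D(1+\log(1+\kappa^2))$. For each $p\in P$ there are weights $\omega^p:W\to[0,1]$ of total at most $D$ such that
$$\tilde p\tilde p^T\preceq6\sum_{v\in W}\omega^p_v\,vv^T.\tag{1}$$

**Theorem 1 (Rounding).** Let $d,\kappa\ge2$ and $\lambda=\min\{d,\log\kappa\}$. On $\kappa$-bounded streams, Algorithm 2 is deterministic and stores $O(d\log\kappa)$ points. It returns an $O(\sqrt{d\lambda})$-rounding in the symmetric case and an $O(d\sqrt\lambda)$-rounding in the general case.

The next theorem answers the first question.

**Theorem 2 (Lower bound for rounding).** There is an absolute constant $c_0>0$ with the following property. Let $b\ge1$, let $d$ be sufficiently large in terms of $b$, and let $\kappa\ge d^2$ and $d\le S\le d^b$. Every algorithm with memory $S$ that computes an $\alpha$-rounding of $\kappa$-bounded streams has
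$$\alpha\ge\frac{c_0}{b}\sqrt{d\lambda}\quad\text{(symmetric case)},\qquad
\alpha\ge\frac{c_0\,d\sqrt\lambda}{1+\log_\lambda(S/d)}\quad\text{(general case)}.$$

The last theorem answers the second question.

**Theorem 3 (No assumptions).** Let $d$ be sufficiently large, $S\ge d^5$, and $S^4\le T\le2^{d/16}$.

1. For streams of at most $T$ points, there is a deterministic algorithm with memory $S$ that computes an $\ell_\infty$-coreset of distortion $d^{5\log T/\log S}$. For symmetric $2^T$-bounded streams of any length, there is an estimator with the same memory and distortion.
2. Every $\alpha$-estimator with memory $S$ has
$$\alpha\ge\frac13\left(\frac{d}{4\log T}\right)^{\ell/2},\qquad \ell=\left\lfloor\frac{\log T}{4\log S}\right\rfloor.$$
This holds even for streams that are $2^T$-bounded and have at most $T$ points.

If $\log T\le d^{1-\delta}$ for a fixed $\delta>0$, the optimal distortion is therefore $d^{\Theta(\log T/\log S)}$. Taking $T=2^{d/16}$ shows that polynomial memory forces distortion $2^{\Omega(d/\log d)}$, and that polynomial distortion forces memory $2^{\Omega(d/\log d)}$.

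**Time analysis.** Theorem 1 does not need exact layers. In Algorithm 1 one may use the update $G:=(1-1/D)G+\tilde p\tilde p^T$. The implicit weights stay in $[0,1]$ with total $D$, so the proof of Lemma 2 is unchanged. Each arrival then costs $O(d^2)$ arithmetic operations by the Sherman–Morrison formula.

In Algorithm 2, weights with $v^TG^{-1}v\le2$ on $W$ suffice, at the cost of a factor of at most $2$. Khachiyan's algorithm [12] finds them in $\mathrm{poly}(|W|,d)$ operations. The total for $n$ points is $O(nd^2)+\mathrm{poly}(d,\log\kappa)$.

**Comparison with previous results.**

| Task | Previous upper bound | This paper |
|---|---|---|
| Symmetric rounding | $O(\sqrt{d\log\kappa})$ [3, 4] | $\Theta(\sqrt{d\lambda})$ |
| General rounding | $O(d\log\kappa)$ [5] | $O(d\sqrt\lambda)$, tight for $\lambda\ge d^{\Omega(1)}$ |
| Memory for $\mathrm{poly}(d)$ distortion, arbitrary input | at least exponential in $d$ [7, 8] | $2^{\Omega(d/\log d)}$ is necessary |

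Algorithm 2 is not monotone, which allows it to pass the lower bound of [5]. It stores a factor of $O(\log\kappa)$ more numbers than the algorithm of [5].

**On the precision of the hard inputs.** The instances of Theorem 2 have, before normalization, integer coordinates of $O(\lambda)$ bits. That theorem thus covers algorithms that keep polynomially many words of polynomial length. The instances of Theorem 3 have very long coordinates, as Lemma 2 shows they must. An algorithm may store such input points at unit cost, but Theorem 3 does not cover arbitrary words of that length.

### 2.5 Extensions

**Integer inputs.** Suppose that $P\subset\mathbb Z^d$ has entries of absolute value at most $\Delta$ and that $K$ is full-dimensional. Then no seeds are needed. Run Algorithm 1 within the span of $W$, and also append every point outside that span. Measure $\det G$ in a basis of the lattice $\mathbb Z^D\cap\mathrm{span}(W)$.

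An appended point inside the span doubles this determinant, as before. For a point outside the span, extend the lattice basis. Giving the point weight $1$ multiplies the determinant by the square of a nonzero integer, so the optimum does not decrease. The determinant starts at $1$ and ends at most at $(D\Delta^2)^D$. Hence Theorem 1 holds with $d\Delta$ in place of $\kappa$. Theorem 2 holds with $\Delta$ in place of $\kappa$, since its instances are integral with entries at most $\kappa$.

**Width.** The exponential lower bound also holds for estimating a single number, the width of the input. In the instance of Section A.6, append $R$ times an orthonormal basis of the kernel of the query $f$, and follow every point by its negative. The appended points depend only on the pointers defined there, so the proof still applies.

As $R\to\infty$, a direction of minimal width tends to $\pm f/\|f\|$, and the width tends to $2h_P(f)/\|f\|$. There are finitely many instances, so one $R$ serves for all of them. Thus polynomial memory cannot approximate the width within $2^{o(d/\log d)}$.

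## 3 Related Work

**Coresets by convex geometry.** A similar Löwner–Carathéodory construction and its repeated use appear in [1]; see also [17]. Peeling $\ell_\infty$-coresets to bound sensitivities is due to Varadarajan and Xiao [18]. Inequality (1) says that $W$ is a spectral spanner in the sense of Indyk et al. [13], with the additional property that its weights are bounded.

**Streaming algorithms.** Keeping a point when it increases a determinant is the mechanism of [3, 4, 5], and the update in Lemma 2 is the usual step for optimal designs [12]. The $O(\sqrt{d\log\kappa})$ part of Theorem 1 is due to [3, 4]. The algorithm in Theorem 3 is standard merge-and-reduce [6, 16] applied to layers. What is new there is the matching lower bound.

**Lower bounds.** Hiding one bit among nearly orthogonal vectors, by reduction from the index problem [14], is a known technique [3, 9, 10]. With it, Agarwal and Sharathkumar [9] ruled out $o(d^{1/3})$-approximations of the width in polynomial space. A single such step gives a gap of at most $\sqrt d$. Our constructions combine many steps while reusing the same coordinates. The set system in Section A.5 is the Nisan–Wigderson design [15].

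## 4 Conclusions and Future Work

One pass with polynomial memory cannot achieve John's factors. The extra loss is $\Theta(\sqrt\lambda)$ for symmetric bodies and at most that for general bodies. Without a bound on the aspect ratio, small streaming $\ell_\infty$-coresets have nearly exponential distortion.

Two points are not resolved here. (i) For general bodies with $\lambda=d^{o(1)}$ and memory well above $d\lambda^{O(1)}$, our bounds differ by up to $O(\log d/\log\lambda)$. (ii) We do not know whether the factor $O(d\sqrt\lambda)$ is achievable with $O(d^2)$ words.

## A Proofs of Technical Results

### A.1 Proof of Lemma 1

Choose maximizing weights, which exist by compactness. Since $V$ spans, $G$ is positive definite. For $v\in V$, the derivative of $\ln\det((1-t)G+tDvv^T)$ at $t=0$ is $D(v^TG^{-1}v-1)$. It is nonpositive, so $v^TG^{-1}v\le1$. Since $\sum_v\omega_vv^TG^{-1}v=D$, equality holds on the support of $\omega$.

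Apply Carathéodory's theorem for cones in the space of symmetric matrices. It rewrites $G$ as a positive combination of at most $D(D+1)/2\le D^2$ matrices $vv^T$ from this support. Taking the trace against $G^{-1}$ shows that the new weights also sum to $D$. From $\omega_vvv^T\preceq G$ and $v^TG^{-1}v=1$ we get $\omega_v\le1$. Finally, for all $v\in V$ and all $x$,
$$\langle v,x\rangle^2\le x^TGx\le D\,h_Q(x)^2.\qquad\square$$

### A.2 Proof of Lemma 2

For a discarded point, take the weights of the layer that was current on its arrival. For an appended point, put weight $1$ on the point itself. This proves (1).

When $\tilde p$ is appended, the matrix $(1-1/D)G+\tilde p\tilde p^T$ is feasible for the next layer. Its determinant is
$$\left(1-\tfrac1D\right)^{D-1}\left(1-\tfrac1D+\tilde p^TG^{-1}\tilde p\right)\det G\ \ge\ \tfrac6e\det G\ >\ 2\det G.$$
Initially $\det G\ge1$. At all times $\det G\le(\operatorname{tr}G/D)^D\le(1+\kappa^2)^D$. So at most $D\log(1+\kappa^2)$ points are appended to the $D$ seeds. $\square$

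### A.3 Proof of Theorem 1

Let $M=|W|$, and in both cases let $\Sigma=\mathbb E_\nu[vv^T]$. Since $\Sigma\succeq G/(2D)$,
$$v^T\Sigma^{-1}v\le2D\qquad(v\in W).\tag{2}$$
Fix $p\in P$. The weights in (1) are at most $1$, so $\tilde p\tilde p^T\preceq6\sum_{v\in W}vv^T\preceq12M\Sigma$. They also sum to at most $D$, so taking the trace of (1) against $\Sigma^{-1}$ and using (2) gives $\tilde p^T\Sigma^{-1}\tilde p\le12D^2$. Hence
$$\tilde p^T\Sigma^{-1}\tilde p\le\rho^2:=12\min\{M,D^2\}=O(d\lambda).\tag{3}$$

**Symmetric case.** By (3), $K\subseteq\rho E$. Since $W\subseteq K$, we have $x^T\Sigma x\le h_P(x)^2$ for all $x$. This gives $E\subseteq K$.

**General case.** Block inversion gives
$$\tilde p^T\Sigma^{-1}\tilde p=1+(p-z)^T\Gamma^{-1}(p-z)\qquad(p\in\mathbb R^d).$$
By (3), $K\subseteq z+\rho\,\Gamma^{1/2}B=z+\rho\sqrt{2D}\,E$.

For the inner inclusion, fix a unit vector $\theta$ and let $Y=\langle\theta,\Gamma^{-1/2}(p-z)\rangle$ with $\tilde p\sim\nu$. Then $\mathbb EY=0$ and $\mathbb EY^2=1$, and (2) gives $Y\ge-\sqrt{2D}$. Let $y^*$ be the largest value of $Y$. As in [19],
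$$0\le\mathbb E\big[(y^*-Y)(Y+\sqrt{2D})\big]=y^*\sqrt{2D}-1.$$
So the support function of $\Gamma^{-1/2}(K-z)$ is at least $(2D)^{-1/2}$ on every unit vector. Thus $z+E\subseteq K$, and the factor is $\rho\sqrt{2D}=O(d\sqrt\lambda)$. $\square$

### A.4 An information lemma

Both lower bounds use the standard argument for the index problem.

**Lemma 3.** Let $X$ be uniform on $\{0,1\}^J$, and let $\sigma(X)$ take at most $2^\beta$ values. Let $\tau_j$ be the total variation distance between the laws of $\sigma(X)$ given $X_j=0$ and given $X_j=1$. Then $\frac1J\sum_j\tau_j\le\sqrt{2\beta/J}$.

*Proof.* Each conditional law is at distance $\tau_j/2$ from their average. Pinsker's inequality gives $I(X_j;\sigma)\ge\tau_j^2/2$, in nats. The bits are independent, so $\sum_jI(X_j;\sigma)\le I(X;\sigma)\le\beta\ln2$. Apply the Cauchy–Schwarz inequality. $\square$

Put
$$\beta(n)=S(1+\log(n+2)).$$
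If all points read so far belong to a fixed set of at most $n+1$ vectors, then an algorithm with memory $S$ has at most $2^{\beta(n)}$ possible states.

### A.5 Proof of Theorem 2

**Lemma 4.** Let $s$ be a prime, let $q,r,k,N$ be positive integers, and put $n=d+1+rkN$. Suppose that
$$q<s,\quad r(s^2+k)\le d,\quad kN\le s^{q+1},\quad 2^{k+2}d^{3/2}\le\kappa,\quad rN\ge200\,\beta(n).$$
Then every $\alpha$-rounding algorithm with memory $S$ for $\kappa$-bounded streams has
$$\alpha\ge\frac{s}{4q}\sqrt{\frac{rk}{10}}\quad\text{(symmetric case)},\qquad\alpha\ge\frac{s}{4q}\cdot\frac{rk}{10}\quad\text{(general case)}.$$

*Proof.* **The code.** Consider the indicator vectors in $\{0,1\}^{s^2}$ of the graphs of polynomials of degree at most $q$ over $\mathbb F_s$. There are $s^{q+1}$ of them. They satisfy $\langle c,c\rangle=s$, and $0\le\langle c,c'\rangle\le q$ for $c\ne c'$. Fix disjoint families $\mathcal C_1,\dots,\mathcal C_k$ of $N$ such vectors each.

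**The stream.** Reserve $r$ disjoint blocks of coordinates. Each block is a copy of $\mathbb R^{s^2}\times\mathbb R^k$, with vectors written $(a,y)$. For each block $g\in[r]$ and phase $j\in[k]$, draw a uniform *pointer* $\pi_{g,j}\in\mathcal C_j$ and fair bits $X_{g,c}$ for $c\in\mathcal C_j$. All these choices are independent.

For $c\in\mathcal C_j$, let $v_{g,c}$ be supported on block $g$, where it equals
$$a=2^jc,\qquad y_i=\begin{cases}-2^{j-i}\langle c,\pi_{g,i}\rangle,&i<j,\\0,&i\ge j.\end{cases}$$
The stream starts with $0,e_1,\dots,e_d$. Then, for $j=1,\dots,k$, phase $j$ lists $X_{g,c}v_{g,c}$ for all $g\in[r]$ and $c\in\mathcal C_j$, in a fixed order. Phase $j$ depends only on its own bits and on the pointers of earlier phases.

We have $\|v_{g,c}\|^2\le4^k(s+q^2/3)\le4^kd$. The simplex $\mathrm{conv}(0,e_1,\dots,e_d)$ contains a fixed ball of radius $1/(2d)$, whose center has norm at most $1$. In the symmetric case, $K$ contains such a ball centered at the origin. So a fixed scaling, with a fixed translation in the general case, makes every instance $\kappa$-bounded. Roundings are preserved by these maps, and we continue in the original coordinates.

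**The test directions.** Define linear functionals, depending only on block $g$, by
$$u_{g,i}(a,y)=2^{-i}\langle a,\pi_{g,i}\rangle+y_i.$$
For $c\in\mathcal C_j$,
$$u_{g,i}(v_{g,c})=\begin{cases}0,&i<j,\\2^{j-i}\langle c,\pi_{g,i}\rangle,&i\ge j.\end{cases}\tag{4}$$
Call $X_{g,\pi_{g,i}}$ the *hidden bit* of $(g,i)$. Let $Z$ be the set of pairs whose hidden bit is $0$. We claim that every input point $p$ satisfies
$$u_{g,i}(p)\ge0\ \text{ for all }(g,i),\qquad\sum_{(g,i)\in Z}u_{g,i}(p)\le2q.\tag{5}$$
For a coordinate vector, the values are nonnegative and sum to at most $1$. If $p=v_{g,c}$ is present, then $X_{g,c}=1$, so $c\ne\pi_{g,i}$ whenever $(g,i)\in Z$. By (4), the sum is at most $q\sum_{i\ge j}2^{j-i}\le2q$. This proves (5).

**A rounding reveals most hidden bits.** Let $(z,E)$ be an $\alpha$-rounding, and put $t_{g,i}=\max_Eu_{g,i}$. Guess that the hidden bit of $(g,i)$ is $1$ exactly when $t_{g,i}\ge s/(2\alpha)$.

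If the bit is $1$, then $u_{g,i}$ takes both values $0$ and $s$ on $K\subseteq z+\alpha E$. So $2\alpha t_{g,i}\ge s$, and the guess is correct. All errors therefore lie in $Z$.

In the symmetric case, write $E=AB$ for a matrix $A$, so that $t_{g,i}=\|A^Tu_{g,i}\|$. By (5) and $E\subseteq K$, every choice of signs satisfies $\|\sum_Z\pm A^Tu_{g,i}\|\le2q$. Averaging the square over the signs gives $\sum_Zt_{g,i}^2\le4q^2$. The number of errors is at most $F:=(4\alpha q/s)^2$.

In the general case, $u_{g,i}\ge0$ on $z+E\subseteq K$, so $t_{g,i}\le u_{g,i}(z)$. Since $z\in K$, (5) gives $\sum_Zt_{g,i}\le2q$. The number of errors is at most $F:=4\alpha q/s$.

Apply this rule to the output of the algorithm, guessing $0$ if the output is not an ellipsoid. The algorithm fails with probability at most $1/3$, so the expected number of errors is at most $F+rk/3$.

**The hidden bits cannot be guessed.** Fix a phase $i$. Condition on the random string and on the bits and pointers of all other phases. The state at the end of phase $i$ is then a function $\sigma$ of the $rN$ bits of that phase, with at most $2^{\beta(n)}$ values. It does not depend on the pointers of phase $i$.

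For fixed values of these pointers, the rest of the stream and all test directions are fixed. The guess for $(g,i)$ is then a function of $\sigma$. In the notation of Lemma 3, it is wrong with probability at least $(1-\tau_{g,\pi_{g,i}})/2$. Averaging over the pointers and over $g$, the error probability is at least
$$\tfrac12\Big(1-\sqrt{2\beta(n)/(rN)}\Big)\ge0.45.$$
Hence $F+rk/3\ge0.45\,rk$, so $F\ge rk/10$. Both bounds follow. $\square$

*Proof of Theorem 2.* Put $k=\lfloor\lambda/10\rfloor$ and $N=\lceil S\lambda^2/r\rceil$, with $r$ chosen below. For large $d$,
$$2^{k+2}d^{3/2}\le4\kappa^{0.85}\le\kappa.$$
Also $n\le d^{b+4}$ and $\lambda\ge2\log d$. Thus $200\beta(n)=O(bS\log d)$ is at most $S\lambda^2\le rN$. It remains to choose $r$, $s$ and $q$.

In the symmetric case, take $r=1$, a prime $s\in[\sqrt d/4,\sqrt d/2]$, and $q=\lceil3b+12\rceil$. For large $d$ we have $q<s$, $s^2+k\le d$ and $s\ge d^{1/3}$. So $s^q\ge d^{b+4}\ge kN$, and Lemma 4 gives $\alpha=\Omega(\sqrt{d\lambda}/b)$.

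In the general case, take
$$r=\lfloor d/(2k)\rfloor,\qquad\text{a prime }s\in[\sqrt k/2,\sqrt k],\qquad q=\lceil12+3\log_\lambda(S/d)\rceil.$$
Then $r(s^2+k)\le d$ and $rk\ge d/4$. For large $d$ we have $s\ge\lambda^{1/3}$, so $kN\le\lambda^4S/d\le s^q$. If $q<s$, Lemma 4 gives $\alpha\ge sd/(160q)$, which is the claimed bound.

If $q\ge s$, it suffices to prove $\alpha\ge d$. Use the stream $0,e_1,\dots,e_d$, normalized as above. Some barycentric coordinate of $z$ is at most $1/(d+1)$. This coordinate is nonnegative on $z+E$, so it is at most $(1+\alpha)/(d+1)$ on $z+\alpha E$. It equals $1$ at a vertex of $K$, hence $\alpha\ge d$. $\square$

### A.6 Proof of Theorem 3

**Lemma 5.** Let $\mathcal C$ be a set of $N$ unit vectors in $\mathbb R^m$ with $|\langle c,c'\rangle|\le\mu$ for $c\neq c'$, where $0<\mu\le1/2$. Let $\ell\ge1$ and $n=d+N^\ell$. Suppose that $d\ge1+\ell m$ and $N\ge20\ell^2\beta(n)$. Then every $\alpha$-estimator with memory $S$ has $\alpha\ge\mu^{-\ell}/3$. This holds already for $\kappa$-bounded streams of $n$ points with
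$$\log\kappa=6\ell^2N^{\ell-1}\log(1/\mu)+\log d.$$

*Proof.* **The tree.** Consider the tree of words over $\mathcal C$ of length at most $\ell$, with each level ordered lexicographically. Give each internal node $w$ an independent uniform pointer $\pi(w)\in\mathcal C$, and *mark* the edge from $w$ to its child $w\pi(w)$. Following marked edges from the root gives the *marked path*. Put
$$\eta=\mu^\ell/(4\ell),\qquad L=1+1/\eta,\qquad\text{so that }\sum_{t\ge1}L^{-t}=\eta.$$

**The points and the query.** We define a vector $v_w\in\mathbb R^{1+im}$ for each node $w$ of depth $i$, and a linear functional $f_i$ on that space. Write $\varphi(w)=f_i(v_w)$. At the root, $v_w=1$ and $f_0$ is the identity. If $w_1,\dots,w_{N^i}$ are the nodes of depth $i$ in order, set
$$v_{w_jc}=\Big(L^jc,\ -\sum_{t<j}L^{j-t}\langle c,\pi(w_t)\rangle\,v_{w_t}\Big),$$
$$f_{i+1}(a,y)=f_i(y)+\sum_{t=1}^{N^i}L^{-t}\langle a,\pi(w_t)\rangle\,\varphi(w_t).$$
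Pad the leaf vectors and $f:=f_\ell$ with zeros to dimension $d$. Induction on the depth gives the following property.

$(*)$ The vector $v_w$ depends only on pointers of nodes whose leaves all precede the leaves below $w$.

When $f_{i+1}$ is evaluated at $v_{w_jc}$, the terms with $t<j$ cancel, leaving
$$\varphi(w_jc)=\sum_{t\ge j}L^{j-t}\langle c,\pi(w_t)\rangle\,\varphi(w_t).\tag{6}$$
Define $\psi=1$ at the root and $\psi(wc)=\langle c,\pi(w)\rangle\psi(w)$, so that $|\psi|\le1$. Let $\varepsilon_i$ be the maximum of $|\varphi-\psi|$ at depth $i$. Then $\varepsilon_0=0$, and (6) gives $\varepsilon_{i+1}\le\varepsilon_i+\eta(1+\varepsilon_i)$. Hence
$$\varepsilon_i\le(1+\eta)^\ell-1\le2\ell\eta=\mu^\ell/2\qquad(i\le\ell).\tag{7}$$
In particular $|\varphi|\le3/2$. Every coefficient of $f$ therefore has absolute value at most $\max\{1,3\eta/2\}=1$.

**The streams.** For $0\le i\le\ell$, define a distribution $H_i$ as follows. Draw the pointers, and an independent fair bit for each edge. Overwrite the bits of the first $i$ edges of the marked path by $1$, and those of all other marked edges by $0$.

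The stream begins with $\mu^\ell e_1,\dots,\mu^\ell e_d$. Then, for each leaf $w$ in order, it lists $v_w$ if all edges from the root to $w$ carry a $1$, and it lists $0$ otherwise. The query is $f$.

The symmetric hull contains $\mu^\ell d^{-1/2}B$. If $R\ge1$ bounds the norms at depth $i$, then $2L^{N^i}R$ bounds them at depth $i+1$. So all norms are at most $(2L)^{\ell N^{\ell-1}}$. Since $\log(2L)\le5\ell\log(1/\mu)$, a fixed scaling makes the stream $\kappa$-bounded for the stated $\kappa$.

**The gap.** Under $H_\ell$, the leaf of the marked path is present and has $\psi=1$. By (7), $h_P(f)\ge1/2$. Under $H_0$, the path to a present leaf has no marked edge, so $|\psi|\le\mu^\ell$ at that leaf. By (7) and the bound on the coefficients of $f$, we get $h_P(f)\le3\mu^\ell/2$.

Suppose that $\alpha<\mu^{-\ell}/3$. Say that the algorithm *accepts* if its estimate is at least $1/2$. It accepts with probability at least $2/3$ under $H_\ell$, and at most $1/3$ under $H_0$.

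**Consecutive distributions are close.** Fix $i<\ell$, and let $w$ be the node of depth $i$ on the marked path. Condition on the pointers of its proper ancestors, which determine $w$. Condition further on the random string, on all remaining pointers except $\pi(w)$, and on the fair bits drawn for all edges other than those from $w$ to its children.

The final bits of all these other edges are now fixed, and they agree under $H_i$ and $H_{i+1}$. The pointer $\pi(w)$ is still uniform. Let $X\in\{0,1\}^{\mathcal C}$ be the bits on the edges from $w$ to its children. Given $\pi(w)=c$, the vector $X$ is uniform subject to $X_c=0$ under $H_i$, and uniform subject to $X_c=1$ under $H_{i+1}$.

By $(*)$, the stream up to the last leaf below $w$ is a function of $X$ alone. The state at that time is thus a function $\sigma(X)$ with at most $2^{\beta(n)}$ values. The rest of the stream and the query are functions of $\pi(w)$ alone. By Lemma 3, the two acceptance probabilities differ by at most
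$$\frac1N\sum_{c\in\mathcal C}\tau_c\le\sqrt{2\beta(n)/N}\le\frac1{\ell\sqrt{10}}.$$
Summing over $i$ gives $1/3\le1/\sqrt{10}$, a contradiction. $\square$

*Proof of Theorem 3, part 2.* Take $\ell$ as in the statement, and set
$$N=S^2,\qquad m=\lfloor(d-1)/\ell\rfloor,\qquad\mu=2\sqrt{(\log T)/d}.$$
Then $1\le\ell\le d/64$, $m\ge d/(2\ell)$ and $d^{-1/2}\le\mu\le1/2$.

Draw $N$ independent uniform vectors from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, a given pair violates $|\langle c,c'\rangle|\le\mu$ with probability at most $2e^{-m\mu^2/2}$. This is at most $2N^{-2}$, because $m\mu^2/2\ge(\log T)/\ell\ge2\log N$. A union bound over the $\binom N2$ pairs shows that a suitable $\mathcal C$ exists.

Next, $n\le d+\sqrt T\le T$, so $\beta(n)\le Sd$ and $20\ell^2\beta(n)\le d^3S\le N$. The value of $\log\kappa$ in Lemma 5 is at most $d^3N^{\ell-1}\le T$. That lemma gives $\alpha\ge\mu^{-\ell}/3$, as claimed. $\square$

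*Proof of Theorem 3, part 1.* Consider first a stream of $n\le4dT$ points, and put $t=\lceil S^{1/4}\rceil$. Insert each point as a singleton at level $0$. Whenever a level holds $t$ sets, replace them by the layer of their union, placed at the next level.

No set rises above level $\log_tn\le8\log T/\log S$. By Lemma 1, each rise loses a factor of at most $\sqrt d$. The union of the stored sets is therefore a coreset of distortion at most $d^{4\log T/\log S}$.

There are at most $d$ levels, so at most $td^3\le2S^{0.85}$ points are stored. Each needs $O(\log d)$ bits of bookkeeping. For large $d$ this fits in memory $S/2$, which proves the claim for streams of at most $T$ points.

For a $2^T$-bounded stream of any length, run Algorithm 1, keeping only its current layer $Q$. The matrix $G$ can be recomputed from $Q$. Feed the points of $W$ to the procedure above as they are produced. By Lemma 2, $|W|\le4dT$. By (1) and $W\subseteq K$, we have $h_W\le h_P\le\sqrt{6d}\,h_W$. The total distortion is at most
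$$\sqrt{6d}\cdot d^{4\log T/\log S}\le d^{5\log T/\log S}.\qquad\square$$
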